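\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Reg}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\tu}{\theta^{U}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Learning from Noisy Data\\ without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy examples are needed to solve a general learning problem with bounded loss, without assuming uniform convergence. The noise may be any corruption that is undone in expectation by signed weights of total magnitude $\rho$. This covers label noise, complementary labels and positive-unlabeled data. If $m$ clean examples give regret $(d/m)^a$, we show that $n$ noisy examples give regret $O((\rho^2d/n)^{a/(1+a)})$, and that this is optimal in $\rho$, $d$ and $n$ for every $0<a\le1$. The worst-case price of noise at accuracy $\eps$ is therefore a factor $\Theta(\rho^2/\eps)$ in sample size, whereas the usual reduction by covering and validation pays at least $\rho^2/\eps^2$. We also characterize each individual problem. For every convex family of distributions, with or without noise, the classical rate-distortion lower bound is attained up to logarithmic factors in sample size and accuracy. Both results come from one argument, in which a Bayesian learner receives a hint that is repeatedly made less informative until it can be discarded.
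\end{abstract}

\section{Introduction}
Learning from corrupted examples is one of the oldest topics in learning theory~\cite{angluin}. Besides random label flips, it now includes class-conditional noise~\cite{natarajan,patrini}, complementary labels~\cite{ishida} and positive-unlabeled (PU) data~\cite{duplessis,mansouri}. These models have a common structure~\cite{vanrooyen}: the clean distribution is a known linear function of the corrupted one, with coefficients of both signs.

The standard method in all of them is \emph{loss correction}, which minimizes an unbiased estimate of the risk built from these signed coefficients. Its guarantees rest on uniform convergence. However, many problems are learnable although uniform convergence fails, including stochastic convex optimization in high dimension~\cite{ssss,feldman} and classification with many labels~\cite{daniely}. A learner for such a problem expects examples from a probability distribution, and in general it has no meaning for an example of negative weight. Clipping the corrected risk helps in practice, but its analysis again uses uniform convergence~\cite{kiryo}. This leaves a basic question open. If a problem can be learned to accuracy $\eps$ from $m$ clean examples, how many noisy examples does it need? The best general bound we know of comes from the covering technique of~\cite{hopkins} and has order $m/\eps^2$ at a constant noise level.

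We answer the question by passing to a Bayesian problem. There the posterior mean of the clean distribution is a probability distribution, so a clean learner can be run on it. The analysis combines two known tools: 1) the chain rule argument which shows that, after a random number of observations, the next one reveals little~\cite{yangbarron,montanari,raghavendra}, and 2) the replacement of an optimal decision by a nearly optimal one that carries less information~\cite{dong}. The new step is to alternate between them. Each pass lowers the amount of information that the learner is missing, and this makes the next pass more effective.

We obtain three results. On the worst-case side, the price of noise is a factor $\rho^2/\eps$, where $\rho$ is the magnitude of the signed coefficients. For polynomial learning curves our upper and lower bounds match up to constants. On the side of individual problems, we show that the sample complexity is determined, up to logarithmic factors, by a rate-distortion ratio that involves a single observation. To the best of our knowledge this is new even for clean data. On the side of applications, we show that noise is no more harmful than a known selection bias. This gives nearly optimal rates for convex optimization on Hadamard spaces from noisy data.

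Our results are general and information-theoretic. They are general in that the hypothesis class and the bounded loss are arbitrary. We work with finite data alphabets, but the bound on the price of noise does not depend on their sizes, and the characterization depends on them only through a double logarithm. They are information-theoretic in that the learners are obtained from the minimax theorem, and we make no claim about running time.

\section{Preliminaries}

\subsection{General learning problems}
Let $\ZZ$ be a finite set of examples, $\HH$ be a set of hypotheses and $\ell:\HH\times\ZZ\to[0,1]$ be a loss. We assume that the set of vectors $\ell(h,\cdot)$ is closed, since taking its closure changes no minimax value. Let $\OO$ be a finite set of observations and $\Theta$ be a nonempty convex set of parameters. Each $\theta\in\Theta$ determines a \emph{clean distribution} $P_\theta$ on $\ZZ$ and an \emph{observed distribution} $Q_\theta$ on $\OO$, and both maps are affine in $\theta$. The main case is agnostic learning, where $\Theta$ is the set of all distributions on $\ZZ$, $P_\theta=\theta$, and $Q_\theta$ is the image of $\theta$ under a noise channel.

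The risk, optimal risk and regret are
\[
L_\theta(h)=\sum_z P_\theta(z)\ell(h,z),\qquad L^*(\theta)=\min_h L_\theta(h),\qquad \Reg_\theta(h)=L_\theta(h)-L^*(\theta).
\]
A learner maps a sample to a finitely supported distribution on $\HH$ and draws its output $\hat h$ from it. We write
\[
e_Q(n)=\min_{\text{learners}}\ \sup_{\theta\in\Theta}\ \E\,\Reg_\theta(\hat h),\qquad n_Q(\eps)=\inf\{n\ge0: e_Q(n)\le\eps\},
\]
where the sample consists of $n$ independent draws from $Q_\theta$. The clean quantities $e_P$ and $n_P$ are defined in the same way with draws from $P_\theta$. All priors on $\Theta$ are finitely supported, and $\log$ is the natural logarithm.

The expected regret depends on a learner only through its mean loss vector at each sample. These vectors range over a compact convex set, and the expected regret is affine in them. The minimax theorem~\cite{sion} therefore gives
\begin{equation}\label{eq:minimax}
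e_Q(n)=\sup_{\pi}\ \min_{\text{learners}}\ \E_{\theta\sim\pi}\,\Reg_\theta(\hat h).
\end{equation}
Hence it suffices to construct one learner for each prior.

\subsection{Reconstructible noise}\label{sec:noise}
Following~\cite{vanrooyen}, we call the noise \emph{$\rho$-reconstructible} if there is a real matrix $B$ such that
\begin{equation}\label{eq:rec}
P_\theta=BQ_\theta\quad\text{for all }\theta\in\Theta,\qquad \max_{o\in\OO}\sum_{z\in\ZZ}|B(z,o)|\le\rho .
\end{equation}
Necessarily $\rho\ge1$. We write $|B|$ and $B_+$ for the entrywise absolute value and positive part.

Flipping binary labels with probability $\eta<1/2$ is $\rho$-reconstructible with $\rho=1/(1-2\eta)$. Keeping a label with probability $\lambda$ and otherwise resampling it uniformly allows $\rho=2/\lambda$, for any number of classes. Complementary labels among $k$ classes allow $\rho=2k-3$. In PU learning with a known class prior $p$, a fair coin decides whether we see a positive or an unlabeled point. The identities $P(x,+)=pP(x\mid+)$ and $P(x,-)=P(x)-pP(x\mid+)$ then give $\rho=4$.

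The corrected loss $\sum_zB(z,o)\ell(h,z)$ is an unbiased estimate of $L_\theta(h)$ with values in $[-\rho,\rho]$. Upper bounds for its minimizer, and lower bounds by Le Cam's method, are given in~\cite{vanrooyen}. Neither is expressed in terms of the clean minimax regret $e_P$.

A bound in terms of $e_P$ can be obtained by adapting~\cite{hopkins}. Since $P_\theta\le B_+Q_\theta$, we can turn $O(\rho m)$ observations into a list of points that is likely to contain a clean sample of size $m$. Running the clean learner on every sublist of size $m$ yields $e^{O(m\log 2\rho)}$ candidates. Selecting one of them with the corrected loss takes $O(\rho^2m\log(2\rho)/\eps^2)$ further observations. A clean rate $m^{-a}$ thus becomes $n^{-a/(1+2a)}$.

\subsection{The rate-distortion lower bound}
For a prior $\pi$ with mean $\tb$, the information in one observation $O\sim Q_\theta$ and the rate-distortion function are
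\[
I_\pi=I(\theta;O)=\E_\pi\KL(Q_\theta\|Q_{\tb}),\qquad R_\pi(\eps)=\inf\{I(\theta;h):\E\,\Reg_\theta(h)\le\eps\}.
\]
The infimum is over finitely valued random hypotheses $h$ that may depend on $\theta$ arbitrarily. With the convention $0/0=0$, define
\begin{equation}\label{eq:s}
s_Q(\eps)=\sup_\pi\frac{R_\pi(\eps)}{I_\pi},\qquad \Gamma=\sup_\pi I_\pi\le\log|\OO| .
\end{equation}
The output of a learner with $n$ observations satisfies $I(\theta;\hat h)\le nI_\pi$. This gives the following classical bound.

\begin{theorem}[Mutual information method, see~\cite{pwbook}]\label{thm:lower}
For every $\eps>0$, we have $n_Q(\eps)\ge s_Q(\eps)$.
\end{theorem}

Lower bounds of this kind are known to be tight in special cases. These include density estimation under Hellinger or Kullback--Leibler loss~\cite{birge,yangbarron} and regular parametric Bayesian problems~\cite{hafez}. For a single linear functional of a convex family, two-point bounds are already tight~\cite{donoho,juditsky}. For general decision problems over convex families, including interactive ones, \cite{chen} places the sample complexity, up to logarithms, between the maximum and the product of two complexity measures. The gap between these can be polynomial.

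\section{Noisy learning as a rate-distortion problem}
In this section we prove a converse to Theorem~\ref{thm:lower}. We use only that $\Theta$ is convex and that $P_\theta$ and $Q_\theta$ are affine. The noise need not be reconstructible.

\subsection{Hints}
Fix a prior and let $\theta$ be drawn from it. Let $D$ be the data that the learner has collected so far, including its own random choices. A \emph{hint} $U$ is a further random variable, which may depend on $\theta$ and which the learner does not see. Both take finitely many values, and all observations not yet used are independent of $(D,U)$ given $\theta$. The posterior means
\[
\tb=\E[\theta\mid D],\qquad \tu=\E[\theta\mid D,U]
\]
belong to $\Theta$ by convexity. We track three quantities:
\[
V(D,U)=\E L^*(\tu)-\E L^*(\theta),\qquad K(D,U)=I(U;\theta\mid D),\qquad \kappa(D,U)=\E\,\KL(Q_{\tu}\|Q_{\tb}).
\]
Here $V$ is the Bayes regret of a learner who is told the hint, and $K$ is the information that the hint holds. The quantity $\kappa$ is the information that one more observation would reveal about the hint.

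The first operation reads new observations and turns a bound on $K$ into a bound on $\kappa$.

\begin{proposition}[Proof in Appendix]\label{prop:read}
Let $N\ge1$ be an integer and let $t$ be uniform on $\{0,\dots,N-1\}$, independently of everything else. Let $D'$ consist of $D$, $t$ and $t$ new observations. Then
\[
V(D',U)\le V(D,U),\qquad \kappa(D',U)\le K(D,U)/N .
\]
\end{proposition}

The second operation replaces the hint. The new hint only has to solve the problem at the posterior mean $\tu$, which is much closer to $\tb$ than the true parameter is.

\begin{proposition}[Proof in Appendix]\label{prop:swap}
Let $\mu$ and $\nu$ be finitely supported distributions on $\HH$, where $\mu$ is a function of $(D,\tu)$ and $\nu$ is a function of $D$. Draw $U'$ from $\mu$ using independent randomness. Then
\[
V(D,U')\le V(D,U)+\E\,\Reg_{\tu}(U'),\qquad K(D,U')\le\E\,\KL(\mu\|\nu).
\]
\end{proposition}

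\subsection{Tightness of the rate-distortion bound}
Given $D$, the law of $\tu$ is itself a prior on $\Theta$. By~\eqref{eq:s}, it has an $\eps$-optimal solution whose information is, on average, at most $s_Q(\eps)\kappa$. We take this solution as the new hint and then read about $2s_Q(\eps)$ observations. These two steps halve $\kappa$ and add at most $\eps$ to the regret. Starting from $U=\theta$, we obtain the following theorem.

\begin{theorem}[Proof in Appendix]\label{thm:char}
Let $\eps>0$ and $0<s<\infty$ satisfy $s_Q(\eps)\le s$. For every integer $J\ge\log_2(1+s\Gamma/\eps^2)$,
\[
n_Q\big((J+2)\eps\big)\le 2Js .
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:char} characterize the sample complexity up to a factor $O(J)$ in both sample size and accuracy. For example, if $s_Q(\eps)\le d/\eps^b$ for all $\eps\in(0,1]$, then
\[
n_Q(\eps)=O_b\Big(\frac{d}{\eps^{b}}\log^{b+1}\Big(2+\frac{d\log|\OO|}{\eps}\Big)\Big).
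\]

\subsection{Comparing two kinds of data}
The observations enter~\eqref{eq:s} only through the denominator. As a consequence, a comparison of two observation models on one draw carries over to every learning problem.

\begin{corollary}[Proof in Appendix]\label{cor:compare}
Let $Q'$ be a second affine observation model on $\Theta$, and let $c>0$ satisfy $\KL(Q'_\theta\|Q'_{\theta'})\le c\,\KL(Q_\theta\|Q_{\theta'})$ for all $\theta,\theta'\in\Theta$. If $e_{Q'}(m)\le\eps$ for some $m\ge1$ and $\eps>0$, then
\[
n_Q\big((J+2)\eps\big)\le 2Jcm,\qquad J=\lceil\log_2(1+cm\Gamma/\eps^2)\rceil .
\]
\end{corollary}

For $c=1$ the hypothesis is the ``less noisy'' order of~\cite{korner}. It does not require that draws from $Q'_\theta$ can be simulated from draws from $Q_\theta$.

\section{Noisy learning with a clean learner}
We now bound $e_Q$ in terms of $e_P$. Corollary~\ref{cor:compare} does not apply with $Q'=P$, because $\KL(P_\theta\|P_{\tb})$ can be infinite when $\KL(Q_\theta\|Q_{\tb})$ is tiny. This happens at examples that have clean probability zero but are produced by the noise. We deal with them by enlarging the reference distribution.

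\begin{proposition}[Proof in Appendix]\label{prop:ref}
Assume~\eqref{eq:rec}. Let $\tb\in\Theta$ and $0<\gamma\le1$, and let $S$ be the probability distribution proportional to $P_{\tb}+\gamma|B|Q_{\tb}$. Then for every $\theta\in\Theta$,
\[
\KL(P_\theta\|S)\le3\rho\gamma+\frac{6\rho}{\gamma}\KL(Q_\theta\|Q_{\tb}).
\]
\end{proposition}

Let the new hint be the output of the clean learner on $m$ draws from $P_{\tu}$. Taking $\gamma=\sqrt\kappa$ shows that it holds information at most $9\rho m\sqrt\kappa$. One round of Propositions~\ref{prop:swap} and~\ref{prop:read} therefore maps $\kappa$ to $9\rho m\sqrt\kappa/N$. This map approaches its fixed point $(9\rho m/N)^2$ so quickly that the earlier rounds can use larger $m$ and smaller $N$ at a constant total cost.

\begin{theorem}[Proof in Appendix]\label{thm:price}
There is an absolute constant $C$ with the following property. Assume that the noise is $\rho$-reconstructible. For all integers $m\ge1$ and $n\ge2\rho m$,
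\begin{equation}\label{eq:price}
e_Q(n)\le\sum_{j=0}^{J}e_P(2^jm)+\frac{C\rho^2m}{n},\qquad J=\Big\lceil\log_2\log_2\frac{n}{\rho m}\Big\rceil .
\end{equation}
In particular, let $a>0$ and $d\ge1$, and suppose that $e_P(m)\le(d/m)^a$ for all $m\ge1$. Then for all $n\ge1$,
\begin{equation}\label{eq:rate}
e_Q(n)\le C_a\Big(\frac{\rho^2d}{n}\Big)^{a/(1+a)},
\end{equation}
where $C_a$ depends only on $a$.
\end{theorem}

No regularity of the learning curve is needed in~\eqref{eq:price}. If $m$ clean examples give regret $\eps\le1$, then $O(\rho^2m/\eps)$ noisy examples give regret $O(\eps\log\log(4\rho/\eps))$. For a polynomial curve the sum is geometric and the double logarithm disappears. The clean rates $m^{-1/2}$ and $m^{-1}$ become $n^{-1/3}$ and $n^{-1/2}$, where covering and validation give $n^{-1/4}$ and $n^{-1/3}$.

The next theorem shows that~\eqref{eq:rate} cannot be improved, even for distribution-free learning with randomly flipped binary labels. As usual for minimax bounds, the hard problem may depend on $n$.

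\begin{theorem}[Proof in Appendix]\label{thm:tight}
Let $0<a\le1$, $d\ge2$, $\rho\ge2$ and $n\ge\rho^2d$. There is a learning problem with $\ZZ=\{1,\dots,k\}\times\{0,1\}$ for some $k$, in which $\Theta$ is the set of all distributions on $\ZZ$ and labels are flipped with probability $(1-1/\rho)/2$, such that
\[
e_P(m)\le(d/m)^a\quad\text{for all }m\ge1,\qquad e_Q(n)\ge\frac1{112}\Big(\frac{\rho^2d}{n}\Big)^{a/(1+a)}.
\]
\end{theorem}

Some problems do not pay the factor $1/\eps$, and we give a sufficient condition for this. For a known function $q:\ZZ\to(0,1]$, a \emph{$q$-censored draw} is obtained by drawing $Z\sim P_\theta$, showing it with probability $q(Z)$, and otherwise showing a blank. The second moment of the resulting importance weight is $v(\theta,q)=\sum_zP_\theta(z)/q(z)$.

\begin{proposition}[Proof in Appendix]\label{prop:censor}
Assume~\eqref{eq:rec}, and let $\alpha,\beta\ge0$ and $m\ge1$. Suppose that for every $q$ there is a learner which, from $m$ independent $q$-censored draws, has expected regret at most $\alpha+\beta v(\theta,q)$ for all $\theta\in\Theta$. Then $s_Q(\alpha+2\rho\beta)\le6\rho m$.
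\end{proposition}

Together with Theorem~\ref{thm:char}, this says that a problem which tolerates nonnegative importance weights of bounded second moment also tolerates signed weights, at a logarithmic cost.

\section{Examples}
In this section, we apply Theorem~\ref{thm:char} to two settings. The first application is a lower bound and the second is an upper bound.

\paragraph{Label noise with a known marginal}
Let $\Theta$ be a convex set of distributions of $(X,Y)$, with $Y$ binary and with a common marginal for $X$. Flip the labels with probability $(1-1/\rho)/2$. This channel contracts Kullback--Leibler divergence by the factor $\rho^{-2}$~\cite{ahlswede}. Conditioning on $X$ gives $\KL(Q_\theta\|Q_{\theta'})\le\rho^{-2}\KL(P_\theta\|P_{\theta'})$, and a clean example holds information at most $\log2$ about $\theta$. We apply Corollary~\ref{cor:compare} with the clean model in the role of $Q$ and the noisy model in the role of $Q'$. Whenever $1\le n_Q(\eps)<\infty$,
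\[
n_Q(\eps)\ge\frac{\rho^2}{2J}\,n_P\big((J+2)\eps\big),\qquad J=\lceil\log_2(1+n_Q(\eps)/\eps^2)\rceil .
\]
Up to logarithms, the price of noise therefore lies between $\rho^2$ and $\rho^2/\eps$ for \emph{every} loss and hypothesis class. The lower bound compares the two minimax sample complexities themselves, and does not depend on how a clean lower bound was proved.

\paragraph{Convex optimization on Hadamard spaces}
Let $(\HH,\mathrm{dist})$ be a Hadamard space of diameter at most $1$, and let each $\ell(\cdot,z)$ be geodesically convex and $1$-Lipschitz. In a Hilbert space one can run stochastic gradient descent with signed gradients. In a general Hadamard space geodesics may branch or end, so a step of negative length is not defined. The space may also have infinite covering numbers.

We verify the condition of Proposition~\ref{prop:censor} by the usual stability argument~\cite{bousquet,ssss,escande}. Let $w_i=1/q(Z_i)$ if the $i$-th draw is shown and $w_i=0$ otherwise, so that $\E w_i^2=v(\theta,q)$. Put $\hat L(h)=\frac1m\sum_iw_i\ell(h,Z_i)$. Fix $h_0\in\HH$ and let $\hat h$ minimize $G(h)=\hat L(h)+\lambda\,\mathrm{dist}^2(h,h_0)$. By strong convexity, $\hat h$ exists and $G(h)\ge G(\hat h)+\lambda\,\mathrm{dist}^2(h,\hat h)$~\cite{sturm}. Let $\hat h'$ be the minimizer after the first draw is replaced by an independent copy. Adding the two growth inequalities gives $\mathrm{dist}(\hat h,\hat h')\le(w_1+w_1')/(2\lambda m)$. By exchangeability,
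\[
\E[L_\theta(\hat h)-\hat L(\hat h)]=\E\big[w_1\big(\ell(\hat h',Z_1)-\ell(\hat h,Z_1)\big)\big]\le\frac{v(\theta,q)}{\lambda m}.
\]
Since $\E\hat L(\hat h)\le L^*(\theta)+\lambda$, the condition holds with $\alpha=\lambda$ and $\beta=1/(\lambda m)$.

For $\eps\le1$, the choice $\lambda=\eps/2$ and $m=\lceil8\rho/\eps^2\rceil$ gives $s_Q(\eps)\le54\rho^2/\eps^2$. Hence
\[
n_Q(\eps)=O\Big(\frac{\rho^2}{\eps^2}\log^3\Big(2+\frac{\rho\log|\OO|}{\eps}\Big)\Big),
\]
with no dependence on the dimension or curvature of $\HH$. The factor $\rho^2/\eps^2$ is already necessary for $\HH=[0,1]$ and $\ell(h,y)=|h-y|$, where the learner must find the likelier side of a coin from flipped tosses.

\section{Conclusions}
We show that reconstructible noise multiplies the sample complexity of a general learning problem by at most $O(\rho^2/\eps)$ for polynomial learning curves, and that this factor is optimal. In addition, we show that the rate-distortion lower bound is tight up to logarithmic factors for every learning problem over a convex family. We do not know whether the logarithms in Theorem~\ref{thm:char} are necessary, or for which problems the rate~\eqref{eq:rate} can be attained efficiently.

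\appendix
\section{Appendix}

\subsection{Divergences under signed maps}
We first collect the elementary inequalities that replace data processing when a matrix has negative entries. Let $\psi(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. For $x\ge0$, $w>0$ and real $t$, define
\[
\phi(x,w)=x\log\frac xw-x+w=w\,\psi\Big(\frac{x-w}{w}\Big),\qquad \Psi(t,w)=w\,\psi\Big(\frac{|t|}{w}\Big).
\]
For probability vectors $Q\ll\bar Q$, we have $\KL(Q\|\bar Q)=\sum_o\phi(Q(o),\bar Q(o))$, where the sum is over the support of $\bar Q$.

\begin{lemma}\label{lem:psi}
The following statements hold.
\begin{enumerate}
\item[(a)] $t^2/(2w+|t|)\le\Psi(t,w)\le t^2/(2w)$, and $\phi(x,w)\le(x-w)^2/w$.
\item[(b)] $\Psi(x-w,w)\le\phi(x,w)\le3\Psi(x-w,w)$.
\item[(c)] $\Psi(t,w)$ is nonincreasing in $w$, and $w\Psi(t,w)$ is nondecreasing in $w$.
\item[(d)] $\Psi(t+t',w)\le2\Psi(t,w)+2\Psi(t',w)$.
\end{enumerate}
\end{lemma}
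\begin{proof}
Since $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(1+u)$, we have $\psi(u)\le u^2/2$ for $u\ge0$ and $\psi(u)\ge u^2/2$ for $u\le0$. The bound $\log(1+u)\le u$ gives $\psi(u)\le u^2$ for all $u\ge-1$. The bound $\log(1+u)\ge2u/(2+u)$ gives $\psi(u)\ge u^2/(2+u)$ for $u\ge0$. This proves (a). It also shows that $\psi(u)\le\psi(-u)\le u^2\le3\psi(u)$ for $0\le u\le1$, which proves (b).

For $\lambda\ge1$ and $u\ge0$, we have $\lambda\psi(u)\le\psi(\lambda u)\le\lambda^2\psi(u)$. The left inequality follows from convexity, and the right one from integrating $\log(1+\lambda u)\le\lambda\log(1+u)$. These give (c). Finally, $\Psi$ is convex in $t$, so $\Psi(t+t',w)\le\frac12\Psi(2t,w)+\frac12\Psi(2t',w)$. The right inequality with $\lambda=2$ then gives (d).
\end{proof}

\begin{lemma}\label{lem:signed}
Let $B$ have absolute column sums at most $\rho$. Let $Q\ll\bar Q$ be probability vectors on $\OO$, and put $\Delta=B(Q-\bar Q)$ and $W=|B|\bar Q$. Then $\sum_zW(z)\le\rho$ and
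\[
\sum_{z:W(z)>0}\Psi(\Delta(z),W(z))\le\rho\,\KL(Q\|\bar Q).
\]
\end{lemma}
\begin{proof}
The first claim is immediate. Fix $z$ with $W(z)>0$. The numbers $\lambda_o=|B(z,o)|\bar Q(o)/W(z)$ form a probability vector on the support of $\bar Q$, and
\[
\frac{|\Delta(z)|}{W(z)}\le\sum_o\lambda_o\Big|\frac{Q(o)}{\bar Q(o)}-1\Big|.
\]
The function $\psi$ is increasing and convex on $[0,\infty)$. Jensen's inequality and Lemma~\ref{lem:psi}(b) give
\[
\Psi(\Delta(z),W(z))\le\sum_o|B(z,o)|\,\Psi(Q(o)-\bar Q(o),\bar Q(o))\le\sum_o|B(z,o)|\,\phi(Q(o),\bar Q(o)).
\]
Summing over $z$ completes the proof.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:read}]
The function $L^*$ is a minimum of affine functions and hence concave. Since $\E[\theta\mid D,U]$ is the conditional expectation of $\E[\theta\mid D',U]$ given $(D,U)$, Jensen's inequality gives the first claim.

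Let $O_1,\dots,O_N$ be independent draws from $Q_\theta$, independent of $(D,U)$ given $\theta$. The last of them is used only in the analysis. Write $D_r=(D,O_1,\dots,O_r)$. By data processing and the chain rule,
\[
I(U;\theta\mid D)\ge I(U;O_1,\dots,O_N\mid D)=\sum_{r=0}^{N-1}I(U;O_{r+1}\mid D_r).
\]
Because $Q_\theta$ is affine in $\theta$, the law of $O_{r+1}$ given $(D_r,U)$ is $Q_{\E[\theta\mid D_r,U]}$, and its law given $D_r$ is $Q_{\E[\theta\mid D_r]}$. The $r$-th term therefore equals $\kappa(D_r,U)$. The average of these $N$ terms is $\kappa(D',U)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Given $(D,U)$, the variables $U'$ and $\theta$ are independent. Since $L_\theta(h)$ is affine in $\theta$,
\[
\E L^*(\E[\theta\mid D,U'])\le\E L_\theta(U')=\E L_{\tu}(U')=\E L^*(\tu)+\E\,\Reg_{\tu}(U').
\]
This is the first claim. Let $\bar\mu=\E[\mu\mid D]$. Given $D$, the variables $\theta$, $\tu$, $U'$ form a Markov chain. Therefore
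\[
I(U';\theta\mid D)\le I(U';\tu\mid D)=\E\,\KL(\mu\|\bar\mu)\le\E\,\KL(\mu\|\nu),
\]
where the last step uses $\E\,\KL(\mu\|\nu)=\E\,\KL(\mu\|\bar\mu)+\E\,\KL(\bar\mu\|\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
By~\eqref{eq:minimax} we may fix a prior. We treat the infimum in $R_\pi(\eps)$ as attained. If it is not, an arbitrarily small slack can be carried through the finitely many steps below. This does not change the number of observations, and the slack can be sent to zero at the end.

Consider any pair $(D,U)$, and let $\pi_D$ be the conditional law of $\tu$ given $D$. It is a prior on $\Theta$ with mean $\tb$, so $\E I_{\pi_D}=\kappa(D,U)$. Let $\mu$ be the conditional law of $h$ that attains $R_{\pi_D}(\eps)$, evaluated at $\tu$, and let $\nu=\E[\mu\mid D]$. By~\eqref{eq:s}, a draw $U'$ from $\mu$ satisfies
\begin{equation}\label{eq:step}
\E\,\Reg_{\tu}(U')\le\eps,\qquad \E\,\KL(\mu\|\nu)=\E R_{\pi_D}(\eps)\le s\,\kappa(D,U).
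\end{equation}
A round consists of replacing $U$ by $U'$ and then applying Proposition~\ref{prop:read} with $N=\lceil2s\rceil$. It uses at most $N-1\le2s$ observations. By~\eqref{eq:step} and Propositions~\ref{prop:read} and~\ref{prop:swap}, it increases $V$ by at most $\eps$ and multiplies $\kappa$ by at most $1/2$.

Start with empty $D$ and $U=\theta$, so that $V=0$ and $\kappa\le\Gamma$. After $J$ rounds we have used at most $2Js$ observations, and
\[
V(D,U)\le J\eps,\qquad s\,\kappa(D,U)\le2^{-J}s\Gamma\le\eps^2 .
\]
Construct $\mu$, $\nu$ and $U'$ once more, and output $\hat h$ drawn from $\nu$. This is a valid learner, because $\nu$ is determined by $D$ and the prior. The loss takes values in $[0,1]$, so Pinsker's inequality and~\eqref{eq:step} give
\[
\E L_\theta(\hat h)=\E L_{\tu}(\hat h)\le\E L_{\tu}(U')+\sqrt{\tfrac12\E\,\KL(\mu\|\nu)}\le\E L^*(\tu)+2\eps .
\]
The Bayes regret is therefore at most $(J+2)\eps$.
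\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Let $\pi$ be a prior with mean $\tb\in\Theta$. Theorem~\ref{thm:lower}, applied to $Q'$, gives
\[
R_\pi(\eps)\le m\,\E_\pi\KL(Q'_\theta\|Q'_{\tb})\le cm\,\E_\pi\KL(Q_\theta\|Q_{\tb}).
\]
Thus $s_Q(\eps)\le cm$, and Theorem~\ref{thm:char} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
We may assume that $Q_\theta\ll Q_{\tb}$. Put $W=|B|Q_{\tb}$, $\Delta=P_\theta-P_{\tb}$ and $T=P_{\tb}+\gamma W$, and let $\tau=\sum_zT(z)$. If $W(z)=0$ then $P_\theta(z)=P_{\tb}(z)=0$, so we restrict all sums to $\{z:W(z)>0\}$. Since $S=T/\tau$,
\[
\sum_z\phi(P_\theta(z),T(z))=\KL(P_\theta\|S)+\tau-1-\log\tau\ge\KL(P_\theta\|S).
\]
We now work at a fixed $z$. We have $P_\theta-T=\Delta-\gamma W$ and $T\ge\gamma W$, so Lemma~\ref{lem:psi} gives
\begin{align*}
\phi(P_\theta,T)&\le3\Psi(\Delta-\gamma W,\gamma W)&&\text{by (b) and (c)}\\
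&\le6\Psi(\Delta,\gamma W)+6\Psi(\gamma W,\gamma W)&&\text{by (d)}\\
&\le\frac6\gamma\Psi(\Delta,W)+3\gamma W&&\text{by (c) and (a)}.
\end{align*}
Summing over $z$ and applying Lemma~\ref{lem:signed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $y=n/(\rho m)\ge2$, so that $\rho^2m/n=\rho/y$ and $\log_2y\le2^J\le2\log_2y$. There is an absolute constant $y_0$ such that $y\ge y_0$ implies
\begin{equation}\label{eq:y}
36\cdot4^J\le y,\qquad \exp(-y/2^{J+5})\le1/y .
\end{equation}
If $y<y_0$, then~\eqref{eq:price} holds for any $C\ge y_0$, because regret is at most $1$. We therefore assume~\eqref{eq:y}.

For $0\le j\le J$, let $m_j=2^jm$ and $N_j=\lceil n/2^{j+2}\rceil$, and let $A_j$ be a minimax learner for $m_j$ clean examples. Fix a prior. We split the proof into four steps.

\textbf{Step 1}: an initial hint. The learner reads $N_J$ observations. For each observation $o$, it draws a proposal that equals $z$ with probability $B_+(z,o)/\rho$ and is blank otherwise. Let $D$ record the observations and the proposals.

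Given $\theta$, a proposal equals $z$ with probability $(B_+Q_\theta)(z)/\rho\ge P_\theta(z)/\rho$. Independently accept each proposal $z$ with probability $P_\theta(z)/(B_+Q_\theta)(z)$, and reject all blanks. Let $U\in\{0,1\}^{N_J}$ record the acceptances. Given $\theta$, the coordinates of $U$ are independent with mean $1/\rho$. Given $(\theta,U)$, the accepted proposals are independent draws from $P_\theta$.

The expected number of acceptances is $N_J/\rho\ge ym/2^{J+2}\ge2m_J$. By the Chernoff bound and~\eqref{eq:y}, fewer than $m_J$ proposals are accepted with probability at most $1/y$. Someone who knows $(D,U)$ can run $A_J$ on the first $m_J$ accepted proposals. Hence
\[
V(D,U)\le e_P(m_J)+1/y,\qquad K(D,U)\le N_J\log2 .
\]
We apply Proposition~\ref{prop:read} with $N=N_J$. Afterwards the same bound on $V$ holds, and $\kappa\le1$.

\textbf{Step 2}: shrinking the hint. Define $b_J=1$ and
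\[
b_j=\frac{36\cdot4^j}{y}\sqrt{b_{j+1}},\qquad j=J-1,\dots,0 .
\]
By~\eqref{eq:y}, all $b_j$ lie in $(0,1]$. We perform one round for each $j=J-1,\dots,0$. Suppose that $\kappa(D,U)\le b_{j+1}$ at the start of round $j$.

Let $S$ be the distribution in Proposition~\ref{prop:ref} for $\tb=\E[\theta\mid D]$ and $\gamma=\sqrt{b_{j+1}}$. Let $\mu$ and $\nu$ be the laws of the output of $A_j$ on $m_j$ independent draws from $P_{\tu}$ and from $S$, respectively. Then $\nu$ is a function of $D$. Since $\tu\in\Theta$, a draw $U'$ from $\mu$ satisfies $\E\,\Reg_{\tu}(U')\le e_P(m_j)$. By data processing and Proposition~\ref{prop:ref},
\[
\E\,\KL(\mu\|\nu)\le m_j\,\E\,\KL(P_{\tu}\|S)\le m_j\Big(3\rho\gamma+\frac{6\rho\,b_{j+1}}{\gamma}\Big)=9\rho m_j\sqrt{b_{j+1}} .
\]
We replace $U$ by $U'$ and apply Proposition~\ref{prop:read} with $N=N_j$. By Propositions~\ref{prop:read} and~\ref{prop:swap}, $V$ grows by at most $e_P(m_j)$, and the new value of $\kappa$ is at most $9\rho m_j\sqrt{b_{j+1}}/N_j\le b_j$.

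After the last round, $V\le\sum_{j=0}^Je_P(m_j)+1/y$. Moreover, $\sum_{j\ge0}j2^{-j}=2$ and $y^{2^{1-J}}\le4$, so
\[
\kappa\le b_0=\prod_{j=0}^{J-1}\Big(\frac{36\cdot4^j}{y}\Big)^{2^{-j}}\le36^2\cdot4^2\cdot y^{-2+2^{1-J}}\le\Big(\frac{288}{y}\Big)^2 .
\]
The number of observations used is at most $N_J+\sum_{j=0}^J(N_j-1)\le\lceil n/4\rceil+n/2\le n$.

\textbf{Step 3}: discarding the hint. The learner outputs a minimizer $\hat h$ of $L_{\tb}$, which is a function of $D$. For every $h$ we have $|L_{\tu}(h)-L_{\tb}(h)|\le\frac12\norm{P_{\tu}-P_{\tb}}_1$. Using this twice, and then~\eqref{eq:rec} and Pinsker's inequality, we obtain
\[
\E\,\Reg_{\tu}(\hat h)\le\E\norm{P_{\tu}-P_{\tb}}_1\le\rho\,\E\norm{Q_{\tu}-Q_{\tb}}_1\le\rho\sqrt{2\kappa}\le\frac{408\rho}{y}.
\]
Since $\E L_\theta(\hat h)=\E L_{\tu}(\hat h)$, the Bayes regret is
\[
V+\E\,\Reg_{\tu}(\hat h)\le\sum_{j=0}^Je_P(m_j)+\frac{409\rho}{y}.
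\]
The prior was arbitrary, so~\eqref{eq:minimax} gives~\eqref{eq:price} with $C=\max(409,y_0)$.

\textbf{Step 4}: polynomial curves. Let $\eps=(\rho^2d/n)^{a/(1+a)}$. If $\eps>1/4$, then~\eqref{eq:rate} holds for any $C_a\ge4$. Otherwise take $m=\lceil d\eps^{-1/a}\rceil\le2d\eps^{-1/a}$. Then $\rho^2m/n\le2\eps\le1/2$, which implies $n\ge2\rho m$. Also $e_P(2^jm)\le2^{-aj}\eps$. Hence~\eqref{eq:price} gives $e_Q(n)\le\big((1-2^{-a})^{-1}+2C\big)\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Put
\[
\eps=\Big(\frac{\rho^2d}{n}\Big)^{a/(1+a)}\le1,\qquad k_0=d\eps^{1-1/a}=\frac{n\eps^2}{\rho^2},\qquad k=\lfloor k_0/2\rfloor,\qquad \alpha=\eps/7 .
\]
Since $k_0\ge d\ge2$, we have $k\ge k_0/4$. Let $\HH=[0,1]^k$ and
\[
\ell(h,(x,y))=(1-h_x)y+\tfrac\alpha2h_x^2\in[0,1].
\]
At a point $x$ with $P(Y=1\mid X=x)=p$, the conditional risk of the value $h_x=u$ is $f_p(u)=(1-u)p+\alpha u^2/2$. It is minimized at $u(p)=\min(1,p/\alpha)$.

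\textbf{Step 1}: clean data. Let $N_x$ be the number of examples with $X=x$, let $\hat p$ be the mean of their labels (zero if $N_x=0$), and output $h_x=u(\hat p)$. Since $u(\hat p)$ minimizes $f_{\hat p}$,
\[
f_p(u(\hat p))-f_p(u(p))\le(p-\hat p)(u(p)-u(\hat p))\le\frac{(p-\hat p)^2}{\max(p,\alpha)}.
\]
For $p\le\alpha$, the last step holds because $u$ is $1/\alpha$-Lipschitz. For $p>\alpha$, it holds because $u(p)-u(\hat p)=(1-\hat p/\alpha)_+\le(1-\hat p/p)_+$.

Given $N_x\ge1$, the right side has mean at most $1/N_x$. Regret never exceeds $1$, so the conditional regret at $x$ has mean at most $2/(N_x+1)$ for every value of $N_x$. The binomial bound $\E[1/(N_x+1)]\le1/((m+1)P(X=x))$ now gives $e_P(m)\le2k/m$. In addition, the constant hypothesis $h=(1,\dots,1)$ has risk $\alpha/2$. Therefore
\[
e_P(m)\le\min(\eps,k_0/m)\le\eps^{1-a}(k_0/m)^a=(d/m)^a .
\]

\textbf{Step 2}: noisy data. We use Assouad's argument. Draw $\sigma$ uniformly from $\{0,1\}^k$, let $X$ be uniform, and let $P(Y=1\mid X=x)=\alpha\sigma_x$. The regret of $h$ is
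\[
\frac{\alpha}{2k}\sum_x(h_x-\sigma_x)^2 .
\]
The noisy label at $x$ has mean $\eta+\alpha\sigma_x/\rho$, where $\eta=(1-1/\rho)/2\in[1/4,1/2)$. Fix all coordinates of $\sigma$ except $\sigma_x$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, the divergence of the sample law for $\sigma_x=1$ from that for $\sigma_x=0$ is at most
\[
\frac nk\cdot\frac{(\alpha/\rho)^2}{\eta(1-\eta)}\le\frac{16}{3}\cdot\frac{k_0}{49k}\le\frac12 .
\]
By Pinsker's inequality, the two laws have total variation distance at most $1/2$. Since $u^2+(1-u)^2\ge1/2$ for all $u$, every learner satisfies $\E(\hat h_x-\sigma_x)^2\ge\frac12\cdot\frac12\cdot\frac12$. Its Bayes regret is thus at least $\alpha/16=\eps/112$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:censor}]
Let $\pi$ be a prior with mean $\tb$. Write $\bar P=P_{\tb}$ and $W=|B|Q_{\tb}\ge\bar P$. Every $\theta$ in the support of $\pi$ satisfies $P_\theta\ll\bar P$ and $Q_\theta\ll Q_{\tb}$, so we restrict all sums to the support of $\bar P$. On this support put $q=\bar P/(2W)\le1/2$, and put $q=1/2$ elsewhere. Then
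\[
\E_\pi v(\theta,q)=\sum_z\frac{\bar P(z)}{q(z)}\le2\rho .
\]
Let $C_\theta$ be the law of a $q$-censored draw, which is affine in $\theta$. Running the assumed learner on $m$ such draws shows that
\[
R_\pi(\alpha+2\rho\beta)\le m\,\E_\pi\KL(C_\theta\|C_{\tb}).
\]

It remains to prove that $\KL(C_\theta\|C_{\tb})\le6\rho\,\KL(Q_\theta\|Q_{\tb})$. Let $u=\sum_zq(z)P_\theta(z)$ and $\bar u=\sum_zq(z)\bar P(z)$. Both lie in $(0,1/2]$, and
\[
\KL(C_\theta\|C_{\tb})=F+\phi(1-u,1-\bar u),\qquad F=\sum_zq(z)\,\phi(P_\theta(z),\bar P(z)).
\]
The log-sum inequality gives $\phi(u,\bar u)\le F$. Hence, by Lemma~\ref{lem:psi}(a) and (b),
\[
\phi(1-u,1-\bar u)\le2(u-\bar u)^2\le2(2\bar u+|u-\bar u|)\,\phi(u,\bar u)\le3F .
\]
Let $\Delta=P_\theta-\bar P$. By Lemma~\ref{lem:psi}(b) and (c), followed by Lemma~\ref{lem:signed},
\[
F\le\frac32\sum_z\frac{\bar P(z)\Psi(\Delta(z),\bar P(z))}{W(z)}\le\frac32\sum_z\Psi(\Delta(z),W(z))\le\frac{3\rho}2\KL(Q_\theta\|Q_{\tb}).
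\]
Thus $\KL(C_\theta\|C_{\tb})\le4F\le6\rho\,\KL(Q_\theta\|Q_{\tb})$. We conclude that $R_\pi(\alpha+2\rho\beta)\le6\rho m\,I_\pi$ for every prior $\pi$.
\end{proof}

\end{document}
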